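# A square-root rate for the improvement of Monte Carlo lower bounds in stochastic programs with regular cost differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $z^*$ be the optimal value of a stochastic program and $z_n^*$ that of its approximation by $n$ i.i.d. scenarios. Mak, Morton and Wood proved that the bias $b_n=z^*-Ez_n^*$ is nonnegative and nonincreasing. We add a rate. Suppose that the cost differences between pairs of decisions, standardized to mean zero and variance one, form a uniformly bounded Donsker class. This holds whenever there are finitely many scenarios, or finitely many decisions with bounded costs. Then for each $\varepsilon\in(0,1/2)$ there is a $k_0$ such that $b_N\le (n/N)^{1/2-\varepsilon}b_n$ whenever $n\ge k_0$ and $N-n\ge k_0$. There is no additive error, and $\varepsilon=0$ is impossible. Under an entropy bound of Vapnik–Chervonenkis type, $k_0$ is polynomial in the dimension, the uniform bound and $1/\varepsilon$. Finite variance alone gives no such rate, but it does give $b_{n+2}<b_n$ whenever $Ez_{n+2}^*$ exceeds a finite wait-and-see bound, for countable feasible sets or continuous costs.

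*Keywords:* Stochastic programming; Monte Carlo approximations; Bias; Monotonicity; Confidence intervals

## 1. Introduction

This paper quantifies how much the Monte Carlo lower bound for a stochastic program improves when scenarios are added. We consider the problem and its approximation

$$\text{SP}:\quad z^*=\min_{x\in X}Ef(x,\xi),\qquad\qquad \text{SP}_n:\quad z_n^*=\inf_{x\in X}\frac1n\sum_{i=1}^n f(x,\xi^i),$$

where $\xi^1,\xi^2,\dots$ are i.i.d. from the distribution $P$ of $\xi$. Throughout, each $f(x,\xi)$ has finite variance, SP has an optimal solution $x^*$, and the wait-and-see bound $Ez_1^*$ is finite.

To avoid questions of measurability we take $X$ to be countable. This loses nothing if $X$ lies in a Euclidean space and $f(\cdot,\xi)$ is continuous, or if $\xi$ has finite support. In both cases a countable subset containing $x^*$ gives the same $z^*$ and $z_n^*$.

Write $b_n=z^*-Ez_n^*$. Mak, Morton and Wood [11] proved that

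$$0\le b_{n+1}\le b_n, \tag{1}$$

and Norkin et al. [13] obtained the monotonicity independently. These inequalities underlie the usual confidence intervals on optimality gaps. They do not say what fraction of the bias a larger sample removes.

Later work describes $b_n$ in two ways. Asymptotically, and under suitable conditions, it has order $n^{-1/2}$ when there are several optimal solutions, has order $n^{-1}$ for smooth problems, and is exponentially small for discrete problems with a unique solution [8, 15, 16]. For finite $n$, there are error bounds in terms of constants that describe a class of problems [7, 8]. Neither kind of result compares $b_N$ with the actual $b_n$ uniformly over instances. To our knowledge, (1) has remained the best general comparison of this kind.

Our hypotheses concern standardized cost differences. Let $\sigma(x,x')$ be the standard deviation of $f(x,\xi)-f(x',\xi)$. When it is positive, put

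$$h_{x,x'}(\xi)=\frac{f(x,\xi)-f(x',\xi)-E[f(x,\xi)-f(x',\xi)]}{\sigma(x,x')},$$

and let $H$ be the set of these functions. Write $Y_k(h)=k^{-1/2}\sum_{i\le k}h(\xi^i)$. We use the following conditions.

- **(A)** There is an $R\ge1$ with $|h|\le R$ for all $h\in H$.
- **(B)** $H$ is $P$-Donsker, that is, $Y_k$ converges weakly in $\ell^\infty(H)$ to a tight limit.
- **(C)** There is a $d\ge2$ such that, for every probability measure $Q$ and every $t\in(0,1]$, $H$ is covered by at most $(3/t)^d$ balls in $L^2(Q)$ of radius $tR$ with centers in $H$.

Conditions (A) and (C) together imply (B) [20]. None of the three involves the expected costs, convexity, or uniqueness of $x^*$.

Under (A) and (B), we show that for each $\varepsilon\in(0,1/2)$ there is a $k_0$ such that

$$Ez_N^*-Ez_n^*\ \ge\ \Big[1-(n/N)^{1/2-\varepsilon}\Big]\,(z^*-Ez_n^*)\qquad (n\ge k_0,\ N\ge n+k_0).$$

Thus quadrupling the sample removes nearly half of the bias or more. The inequality also applies when a fixed number $k_0$ of scenarios is added to an arbitrarily large sample, and it applies however small the bias is.

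Section 2 proves this result, together with a strict form of (1) that needs none of (A)–(C). Section 3 applies it to confidence intervals. Section 4 verifies the hypotheses for three classes of problems and shows that neither (A) nor (B) can be dropped. Section 5 concludes.

## 2. Monte Carlo bounds

### 2.1. Comparison of sample sums

Assume (A) and (B) in this subsection. The letter $C$ denotes absolute constants. Asymptotic tightness of $Y_k$ ([20], Theorem 1.5.6) gives two facts. For all $\delta,\zeta\in(0,1)$ there are a number $v\ge1$, a finite set $H_0\subset H$, a map $\pi:H\to H_0$ and an integer $k'$ such that, for $k\ge k'$,

$$P\Big\{\sup_{h\in H}|Y_k(h)|>v\Big\}\le\zeta, \tag{2}$$

$$P\Big\{\sup_{h\in H}|Y_k(h)-Y_k(\pi h)|>\delta\Big\}\le\zeta. \tag{3}$$

Under (C), the numbers $v$, $\log|H_0|$ and $k'$ are bounded by a fixed polynomial in $R$, $d$, $1/\delta$ and $\log(1/\zeta)$. To see this we use Talagrand's inequality [18] in the form given in ([2], Appendix B).

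*Let $\mathcal G$ be a countable class of centered functions bounded by $b$, with variances at most $s^2\le b^2$. Suppose its $L^2(Q)$ covering numbers at radius $tb$ are at most $(a/t)^\nu$ for all $Q$ and $t\in(0,1]$, where $a\ge e$ and $\nu>1$. Let $L=\max\{\nu\log(ab/s),\log(1/\zeta)\}$. If $L\le ks^2/b^2$, then $P\{\sup_{\mathcal G}|Y_k|>Cs\sqrt L\}\le\zeta$.*

For (2), apply this to $H$ with $s=b=R$. For (3), let $H_0$ be an $s$-net in $L^2(P)$ of size at most $(3R/s)^d$, and let $\pi h$ be a nearest point of the net. Apply the inequality to $\{h-\pi h\}$ with $b=2R$, $a=6$ and $\nu=2d$. Then $Cs\sqrt L\le\delta$ for a polynomially bounded value of $1/s$.

The first lemma compares exceedance probabilities with small relative error. It uses the familiar combination of a smoothed maximum with Lindeberg's replacement method [1]. See [9, 21] for much finer moderate deviation results.

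**Lemma 1.** *For $\delta\in(0,1)$ and $u\ge1$ there is a $k_1$ with the following property. For all $j,k\ge k_1$, every finite family $h_i\in H$, and all reals $r_i$ with $\min_i r_i\le u$,*

$$P\{\max_i[Y_k(h_i)-r_i]>0\}\le(1+\delta)\,P\{\max_i[Y_j(h_i)-r_i]>-\delta\}.$$

*Under (C), $k_1$ is bounded by a fixed polynomial in $R$, $d$, $u$ and $1/\delta$.*

**Proof.** Call the two probabilities $P_k$ and $P_j'$. Let $\omega=\frac12P\{N(0,1)>u\}$ and $\zeta=\delta\omega/16$. Take $H_0,\pi,k'$ from (3) with $\delta/4$ in place of $\delta$, and put $J=|H_0|$ and $\beta=(4/\delta)\log(J/\zeta)$.

For each $g$ of the form $\pi h_i$, let $r_g=\min\{r_i:\pi h_i=g\}$. On vectors indexed by these $g$, define

$$W(y)=\sum_g e^{\beta(y_g-r_g+\delta/2)},\qquad \chi=\frac{W}{1+W}.$$

We have $\chi(y)\ge1-\zeta$ if $\max_g(y_g-r_g)>-\delta/4$, and $\chi(y)\le\zeta$ if $\max_g(y_g-r_g)\le-3\delta/4$. By (3), for $j,k\ge k'$,

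$$P_k\le E\chi(Y_k)+2\zeta,\qquad P_j'\ge E\chi(Y_j)-2\zeta. \tag{4}$$

Let $G$ be a centered Gaussian vector with the covariance of $(g(\xi))_g$. Its coordinates have variance one and some $r_g$ is at most $u$. Hence $E\chi(G)\ge\omega$.

The function $\chi$ is the logistic function of $\log W$. The first three derivatives of the logistic function are bounded in absolute value by the function itself. For $i\le3$, the $i$th derivative of $\log W$ in a direction $U$ is at most $C(\beta\|U\|)^i$ in absolute value, where $\|\cdot\|$ is the maximum norm. Therefore

$$|\partial_U\chi|\le\beta\|U\|\chi,\qquad |\partial_U^3\chi|\le C(\beta\|U\|)^3\chi.$$

The first bound shows that $\chi(y+U)/\chi(y)$ lies between $e^{-\beta\|U\|}$ and $e^{\beta\|U\|}$.

Let $U$ be either $(g(\xi))_g/\sqrt k$ or $G/\sqrt k$, and put $\Gamma=\beta(R+\sqrt{2\log 2J})$. For $k\ge\Gamma^2$, condition (A) and the Gaussian tail bound give

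$$E\big[(\beta\|U\|)^3e^{\beta\|U\|}\big]\le C\Gamma^3k^{-3/2},\qquad Ee^{-\beta\|U\|}\ge 1/C.$$

The two choices of $U$ have the same first two moments. By Taylor's theorem, the two values of $E\chi(y+U)$ differ by at most $C\Gamma^3k^{-3/2}\chi(y)$, and both are at least $\chi(y)/C$. So for every $y$, each is at most $1+C\Gamma^3k^{-3/2}$ times the other. Replacing the $k$ summands one at a time gives

$$|\log E\chi(Y_k)-\log E\chi(G)|\le C\Gamma^3/\sqrt k.$$

Take $k_1=\max\{k',C\Gamma^6/\delta^2\}$ with $C$ large. Then (4) gives $P_k\le(1+\delta/4)E\chi(G)$ and $P_j'\ge(1-\delta/4)E\chi(G)$, which proves the inequality. The polynomial bound follows because $\log(1/\zeta)\le C(u^2+\log(1/\delta))$. ∎

We now fix the parameters. Let $m\ge4$ be an integer, and put

$$\theta=\frac1{12m^2},\qquad \lambda=1-\frac1m.$$

Take $v$ and $k'$ from (2) with $\zeta=\theta/2$, and let $u=\sqrt m\,(v+R\sqrt{2m})$. Take $k_1$ from Lemma 1 with this $u$ and $\delta=\theta^2/32$. Finally, set

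$$p=\lceil\max\{k',k_1,R^2\}\rceil,\qquad q=mp,\qquad k=m^2p,\qquad j=\big((m-1)^2+1\big)p. \tag{5}$$

Fix a finite set $X'\subset X$. Let $S_n\in\mathbb R^{X'}$ have coordinates $S_{n,x}=\sum_{i\le n}[Ef(x,\xi)-f(x,\xi^i)]$. Let $\Phi$ consist of all functions

$$\varphi(y)=\max_{x\in X'}(y_x-y_o-\gamma_x),\qquad o\in X',\quad \gamma\ge0,\quad\gamma_o=0.$$

These are convex and nonnegative, and they vanish at $0$. In particular $\varphi(ty)\le t\varphi(y)$ for $0\le t\le1$.

We bound $E\varphi(\lambda S_k)$ separately on the event $\mathcal U=\{\sup_{h\in H}Y_k(h)>u\}$ and on its complement. It is not enough that $\mathcal U$ is unlikely, since $\varphi(\lambda S_k)$ may vanish outside it.

**Lemma 2.** *For $\varphi\in\Phi$, $\ E[\varphi(\lambda S_k);\mathcal U]\le\theta\,E\varphi(S_{k-q})$.*

**Proof.** Divide the $k$ observations into $m$ blocks of size $q$. Call a block *large* if the sum of some $h\in H$ over it exceeds $v\sqrt q$. By (2), a given block is large with probability at most $\theta/2$. Let $\mathcal A$ be the event that all blocks are large.

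Fix a sample in $\mathcal U$ and an $h$ with $Y_k(h)>u$, and permute the sample uniformly at random. The sum of $h$ over a given block has variance at most $qR^2$, and its mean exceeds

$$u\sqrt k/m=v\sqrt q+R\sqrt{2mq}.$$

By Chebyshev's inequality, that block fails to be large with probability at most $1/(2m)$. Hence at least half of the permutations put the sample in $\mathcal A$. Since $S_k$ and $\mathcal U$ are invariant under permutations,

$$E[\varphi(\lambda S_k);\mathcal U]\le2E[\varphi(\lambda S_k);\mathcal A].$$

Let $S^{(l)}$ be $S_k$ with block $l$ omitted. Then $\lambda S_k=m^{-1}\sum_l S^{(l)}$, and $S^{(l)}$ is independent of block $l$. By convexity and nonnegativity,

$$2E[\varphi(\lambda S_k);\mathcal A]\le\frac2m\sum_{l=1}^m E[\varphi(S^{(l)});\text{ block }l\text{ is large}]\le\theta\,E\varphi(S_{k-q}).\qquad∎$$

**Lemma 3.** *For $\varphi\in\Phi$, $\ E[\varphi(\lambda S_k);\mathcal U^c]\le(1-\theta)\,E\varphi(S_j)$.*

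**Proof.** We first show that every $\varphi\in\Phi$ satisfies

$$E[\varphi(S_k/\sqrt k);\mathcal U^c]\le(1+\theta)M,\qquad\text{where } M=E\varphi\big((1+\theta)S_j/\sqrt j\big). \tag{6}$$

Write $\sigma_x=\sigma(o,x)$ and $h_x=h_{o,x}$, and let $x$ range over the decisions in $X'$ with $\sigma_x>0$. If there are none, both sides of (6) vanish. For $t\ge0$ put $r_x(t)=(\gamma_x+t)/\sigma_x$ and $r(t)=\min_x r_x(t)$. Almost surely, $\varphi(S_k/\sqrt k)>t$ exactly when $Y_k(h_x)>r_x(t)$ for some $x$.

The left side of (6) is $\int_0^\infty P\{\varphi(S_k/\sqrt k)>t;\ \mathcal U^c\}\,dt$. Let $\tau=\theta/16$ and split the integral into three ranges.

(i) If $r(t)\ge u$, the integrand is zero by the definition of $\mathcal U$.

(ii) If $\tau\le r(t)<u$, then $r_x(t)-\delta\ge r_x(t)/(1+\theta)$ for all $x$, because $\delta=\tau\theta/2$. By Lemma 1 the integrand is at most $(1+\delta)P\{\varphi((1+\theta)S_j/\sqrt j)>t\}$. This range contributes at most $(1+\delta)M$.

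(iii) The range $r(t)<\tau$ is either empty or equal to $[0,\tau\sigma_x-\gamma_x)$ for some $x$. In the second case its length is at most $\tau\sigma_x$, and $\gamma_x<\tau\sigma_x$. The variable $Y=Y_j(h_x)$ has mean zero and variance one, and $EY^4\le3+R^2/j\le4$. Hölder's inequality gives $E|Y|\ge1/2$, so $EY^+\ge1/4$. Thus

$$M\ge E\varphi(S_j/\sqrt j)\ge\sigma_xE(Y-\tau)^+\ge\sigma_x/8,$$

and this range contributes at most $8\tau M$.

Since $\delta+8\tau\le\theta$, (6) follows. Now let

$$\rho=\frac{\sqrt j}{\lambda\sqrt k}=\sqrt{1+(m-1)^{-2}}\ \ge\ 1+4\theta\ \ge\ \frac{(1+\theta)^2}{1-\theta}.$$

The function $y\mapsto\varphi(\lambda\sqrt k\,y)/(\lambda\sqrt k)$ also belongs to $\Phi$. Applying (6) to it gives

$$E[\varphi(\lambda S_k);\mathcal U^c]\le(1+\theta)E\varphi\Big(\frac{1+\theta}{\rho}S_j\Big)\le\frac{(1+\theta)^2}{\rho}E\varphi(S_j)\le(1-\theta)E\varphi(S_j).\qquad∎$$

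### 2.2. Lower bounds

We now prove the main results and then discuss related work.

**Theorem 1.** *Assume (A) and (B), and let $0<\varepsilon<1/2$. There is an integer $k_0$, depending only on $H$, $P$ and $\varepsilon$, such that*

$$z^*-Ez_N^*\le\Big(\frac nN\Big)^{1/2-\varepsilon}(z^*-Ez_n^*)\qquad\text{for all } n\ge k_0,\ N\ge n+k_0. \tag{7}$$

*Under (A) and (C), one can take $k_0\le(Rd/\varepsilon)^{C_0}$, where $C_0$ is an absolute constant.*

**Proof.** If $H$ is empty, every $b_n$ is zero. Otherwise take $m=\lceil2/\varepsilon\rceil$ and the parameters (5), and let $k_0=2m^2p$. Under (C), each of $m$, $v$, $u$, $k'$, $k_1$ and $p$ is polynomially bounded in $Rd/\varepsilon$. Since $Rd/\varepsilon\ge4$, this gives the stated bound on $k_0$.

The parameters do not depend on $X'$. By monotone convergence it suffices to prove (7) with $X$ replaced by a finite subset $X'$ containing $x^*$.

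Let $\psi(y)=\max_{x\in X'}y_x$. Given $c\in\mathbb R^{X'}$, let $o$ maximize $c_x$ and put $\gamma_x=c_o-c_x$. Then $\psi(c+y)=c_o+y_o+\varphi(y)$ with $\varphi\in\Phi$. The sums $S_n$ have mean zero, so Lemmas 2 and 3 give

$$E\psi(c+\lambda S_k)\le(1-\theta)E\psi(c+S_j)+\theta E\psi(c+S_{k-q})\qquad\text{for all }c. \tag{8}$$

Define vectors $D_i$ by $D_{i,x}=z^*-f(x,\xi^i)$, and let $T_n=D_1+\dots+D_n$. Then $E\psi(T_n)=nb_n$. Also $T_n=S_n-n\Delta$, where $\Delta_x=Ef(x,\xi)-z^*\ge0$. Take $c=y-(k-q)\Delta$ in (8). Because $\lambda k=k-q\ge j$ and $\psi$ is nondecreasing in each coordinate, we obtain

$$E\psi(y+\lambda T_k)\le(1-\theta)E\psi(y+T_j)+\theta E\psi(y+T_{k-q})\qquad\text{for all }y. \tag{9}$$

Put $\ell=k-j=2(m-1)p$ and $w=\ell-q=(m-2)p$. Let $n\ge j$, so that $n+\ell\ge k$. In (9), substitute the independent vector $y=D_{k+1}+\dots+D_{n+\ell}$ and take expectations.

The right side becomes $(1-\theta)nb_n+\theta(n+w)b_{n+w}$. By (1), this is at most $(n+\theta w)b_n$.

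On the left, the argument of $\psi$ is a weighted sum of $D_1,\dots,D_{n+\ell}$ with total weight $n+\ell-q=n+w$. A cyclic shift of the weights leaves the expectation unchanged. Averaging over all shifts, and using the convexity and positive homogeneity of $\psi$, shows that the left side is at least $(n+w)b_{n+\ell}$. Hence

$$(n+w)\,b_{n+\ell}\le(n+\theta w)\,b_n\qquad(n\ge j). \tag{10}$$

Since $w\le n$, Bernoulli's inequality gives

$$\frac{n+w}{n+\theta w}\ge1+\frac{1-\theta}{1+\theta}\cdot\frac wn\ge\Big(1+\frac\ell n\Big)^a,\qquad a=\frac{1-\theta}{1+\theta}\cdot\frac{m-2}{2(m-1)}\ge\frac12-\frac1m.$$

Therefore $(n+\ell)^ab_{n+\ell}\le n^ab_n$ for all $n\ge j$.

Finally, let $n\ge k_0\ge j$ and $N-n\ge k_0\ge m\ell$. Put $N'=n+\ell\lfloor(N-n)/\ell\rfloor$. Iterating the last inequality and using (1) gives $b_N\le b_{N'}\le(n/N')^ab_n$. We have $N'-n\ge(1-1/m)(N-n)$, so concavity of the logarithm gives $\log(N'/n)\ge(1-1/m)\log(N/n)$. Since $a(1-1/m)\ge1/2-\varepsilon$, this proves (7). ∎

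The proof has a simple interpretation. Shrinking the weights of $k$ scenarios by the factor $1-1/m$ removes total weight $q$. It reduces the variance of their sum about as much as deleting $2q$ scenarios would. The ratio $q/2q$ is the exponent. The variance comparison is reliable only for ordinary samples. For the others, Lemma 2 falls back on the leave-one-out argument of [11], applied to blocks, and gains the small factor $\theta$ because the omitted block must itself be unusual.

Under (C), the loss in the exponent does not accumulate over long ranges.

**Corollary 1.** *Assume (A) and (C), and let $0<\varepsilon<1/2$. There is an absolute constant $C_1$ such that*

$$b_N\le(1+\varepsilon)\sqrt{n/N}\;b_n\qquad\text{for all }N\ge n\ge(Rd/\varepsilon)^{C_1}.$$

**Proof.** Let $0<\eta<1/2$, $\kappa=(Rd/\eta)^{C_0}$ and $n\ge\kappa/\eta$. We find a factor $F$ with $\sqrt N b_N\le F\sqrt n\,b_n$. If $N<n+\kappa$, then (1) gives $F=\sqrt{1+\eta}$. If $n+\kappa\le N<2n$, then Theorem 1 gives $F=2^\eta$.

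If $N\ge2n$, put $n_i=2^in$ for $i<I$ and $n_I=N$, where $I$ is chosen so that $2\le N/n_{I-1}<4$. Both $n_i$ and $n_{i+1}-n_i$ are at least $2^i\kappa$. So Theorem 1 applies to the pair $(n_i,n_{i+1})$ with $\eta_i=2^{-i/C_0}\eta$ in place of $\varepsilon$. Multiplying these inequalities gives $F=4^{\sum_i\eta_i}\le e^{C\eta}$. Take $\eta$ to be a small absolute multiple of $\varepsilon$. ∎

Without (A) and (B) there is no rate, as Section 4 shows. The following strict form of (1) still holds.

**Theorem 2.** *Under the standing assumptions alone, if $Ez_{n+2}^*>Ez_1^*$, then $Ez_{n+2}^*>Ez_n^*$.*

**Proof.** The case $n=1$ is trivial. Let $n\ge2$ and suppose that $Ez_{n+2}^*=Ez_n^*$. For a finite index set $A$, put $Z(A)=\inf_x\sum_{i\in A}f(x,\xi^i)$, which is integrable.

The value $z_{n+2}^*$ is at least the average of $Z(A)/n$ over the $n$-element subsets $A$ of $\{1,\dots,n+2\}$. The expectations agree, so equality holds almost surely. A minimizing sequence for $\text{SP}_{n+2}$ is then minimizing for every such $A$. Passing to the limit along it gives, with $B=\{3,\dots,n\}$,

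$$Z(B\cup\{1,2\})-Z(B\cup\{n+1,2\})=Z(B\cup\{1,n+2\})-Z(B\cup\{n+1,n+2\}).$$

Thus the change in $Z=nz_n^*$ caused by resampling $\xi^1$ is almost surely unaffected by resampling $\xi^2$. By symmetry, it is unaffected by resampling each of $\xi^2,\dots,\xi^n$ in turn. It therefore equals its conditional expectation given $(\xi^1,\xi^{n+1})$. This is $g(\xi^1)-g(\xi^{n+1})$, where $g(\xi^1)=E[Z\mid\xi^1]$.

It follows that $Z-\sum_{i\le n}g(\xi^i)$ is unchanged by resampling any observation, and so is almost surely constant. Adding a constant to $g$, we may assume $Z=\sum_{i\le n} g(\xi^i)$.

For each $x$, the i.i.d. variables $f(x,\xi^i)-g(\xi^i)$ now have an almost surely nonnegative sum. Hence $f(x,\xi)\ge g(\xi)$ almost surely. As $X$ is countable, $Ez_1^*\ge Eg(\xi)=Ez_n^*=Ez_{n+2}^*$, contrary to the hypothesis. ∎

Several earlier results are related to these. With two possible scenarios, $Ez_n^*$ is the Bernstein polynomial of a concave function, and (1) is the classical monotonicity of such polynomials [19]. The averaging of weights before (10) is a case of an inequality of Marshall and Proschan [12].

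Partani [14] develops adaptive jackknife estimators from an assumed form of the bias. Theorem 1 proves a one-sided power law instead of assuming one. Stockbridge and Bayraksan [17] and Dentcheva and Lin [5] reduce bias by changing the estimator. Lam and Qian [10] use bagging to estimate $Ez_n^*$ for larger $n$, and appeal to (1) to conclude that the bound is tighter. Under (A) and (B), Theorem 1 bounds that gain from below.

Gaussian approximations are available for noncentered suprema [3] and, at the sharp rate, for probabilities of rectangles [4]. Their errors are additive, whereas $b_n$ may be exponentially small. Even when $b_n$ has order $n^{-1/2}$, the gain in (7) from $k_0$ further scenarios has order $n^{-3/2}$. This is below the error of order $n^{-1}$ that a Berry–Esseen approximation leaves in $b_n$. For this reason our proof applies a normal approximation only to a fixed number of scenarios, conditionally on the rest.

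## 3. Confidence interval construction

Let $\hat x$ be a candidate solution with optimality gap $\mu=Ef(\hat x,\xi)-z^*$. The common-random-numbers estimator of [11] is

$$G_N=\frac1N\sum_{i=1}^Nf(\hat x,\xi^i)-z_N^*,$$

and $EG_N=\mu+b_N$. A large estimate may reflect either a poor candidate or a weak lower bound. Theorem 1 helps to separate the two.

Assume (A) and (B). Let $N=sn$, where $n\ge k_0$ and $s\ge2$ is an integer. Split a batch of $N$ observations into $s$ equal parts. Let $V$ be $z_N^*$ minus the average of the $s$ optimal values for the parts. Then $V\ge0$, and (7) gives

$$EV=b_n-b_N\ge(s^{1/2-\varepsilon}-1)\,b_N.$$

Consequently,

$$E\Big[G_N-\frac{V}{s^{1/2-\varepsilon}-1}\Big]\le\mu\le EG_N. \tag{11}$$

For $s=4$ and small $\varepsilon$, the remaining bias is at most about $EV$.

Suppose that the two statistics in (11) have finite variance. From i.i.d. batches, form a lower $(1-\alpha)$ confidence limit for the left side and an upper one for the right side. By the central limit theorem and the Boole–Bonferroni inequality, the resulting interval covers $\mu$ with limiting probability at least $1-2\alpha$ as the number of batches grows.

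## 4. Examples

### 4.1. Problems that satisfy the hypotheses

*Finitely many decisions.* Let $|X|=K\ge2$ and $|f|\le M$, and let $\sigma$ be the least positive value of $\sigma(x,x')$. Since $|H|\le K^2$, conditions (A) and (C) hold with $R=4M/\sigma$ and $d=\max\{2,2\log K\}$. For a program with binary first-stage variables, $k_0$ is thus polynomial in their number, in $M/\sigma$ and in $1/\varepsilon$.

*Finitely many random factors.* Let $f(x,\xi)=c(x)+a(x)^{\mathsf T}g(\xi)$, where $g(\xi)\in\mathbb R^r$ is bounded and $X$, $c$, $a$ are arbitrary. A countable dense set of the pairs $(c(x),a(x))$ can replace $X$. After an affine change and removal of redundant factors, $g(\xi)$ has mean zero and identity covariance.

Every $h\in H$ is then the inner product of $g$ with a unit vector. So (A) holds with $R=\sup\|g\|_2$, and the volume bound for balls gives (C) with $d=\max\{2,r\}$. Here one $k_0$ serves for all $X$, $c$ and $a$. This class includes every program with finitely many scenarios, with $g$ the vector of scenario indicators.

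*Two-stage linear programs.* Let $f$ be the total cost of a two-stage linear program, finite for all feasible $x$ and all realizations of $\xi$. Suppose that

$$|f(x,\xi)-f(x',\xi)|\le\Lambda\|x-x'\|,\qquad \sigma(x,x')\ge\sigma_0\|x-x'\|$$

for some $\Lambda$ and $\sigma_0>0$. Then (A) holds with $R=2\Lambda/\sigma_0$.

The function $f$ is semialgebraic. Hence the functions $t_1[f(x,\cdot)-f(x',\cdot)]+t_2$ have subgraphs of finite Vapnik–Chervonenkis dimension ([6], Chapter 5). Condition (C) follows from ([20], Theorem 2.6.7), with a $d$ that does not depend on the number of scenarios.

### 4.2. Limits on further improvement

*The exponent.* Let $X=\{-1,1\}$ and $f(x,\xi)=x\xi$, where $\xi$ is a fair random sign. Then

$$b_{2i}=b_{2i+1}=\binom{2i}{i}4^{-i}\qquad(i\ge1).$$

One extra scenario may therefore give no improvement, however large the sample is. By Wallis's formula, $\sqrt N\,b_N\to\sqrt{2/\pi}$, while $\sqrt n\,b_n<\sqrt{2/\pi}$ for every even $n$. So neither Theorem 1 nor Corollary 1 holds with $\varepsilon=0$, whatever threshold is imposed.

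*Dependence on $R$.* Let $X=\{0,1\}$ and $f(x,\xi)=x(t-\xi)$, where $\xi$ is Bernoulli with mean $t\le1/2$. Here $R^2=(1-t)/t$, and $b_n=t(1-t)^n$ when $nt\le1$. Take $\varepsilon=1/4$, $n=k_0$ and $N=2k_0$ in (7). Then either $2k_0t>1$ or $(1-t)^{k_0}\le2^{-1/4}$. In both cases $k_0\ge R^2/7$.

*Dependence on $d$, and the need for (B).* Let $f(x,\xi)=\xi_x$ for $K$ independent fair signs, so that $R=\sqrt2$. Then

$$1-2(1-2^{-n})^K\le b_n\le1.$$

The left side exceeds $2^{-1/4}$ when $2^n\le K/4$. Thus $\varepsilon=1/4$ requires $k_0>\frac12\log_2(K/4)$. With infinitely many signs, (A) still holds but $b_n=1$ for all $n$.

*The need for (A).* Let $X=\{0,1\}$ and $f(x,\xi)=x(1-\xi)$. Put $a_1=2$ and $a_{i+1}=a_i^7$. Let $\xi=a_i$ with probability $a_i^{-3}$, and $\xi=0$ otherwise. Then $E\xi<1/2$ and $E\xi^2<\infty$. So (B) holds, and $b_n=E(\bar\xi_n-1)^+$, where $\bar\xi_n$ is the sample mean.

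Take $n=a_i^3$ and $N=n^2$. Truncating $\xi$ at $a_i$ and applying Hoeffding's inequality gives

$$b_n\le a_ie^{-a_i/2}+\sum_{l>i}a_l^{-2}=(1+o(1))\,a_{i+1}^{-2}.$$

On the other hand, $(\sum_{l\le N}\xi^l-N)^+\ge\sum_{l\le N}(\xi^l-N)^+$, so

$$b_N\ge E(\xi-N)^+\ge(1-1/a_i)\,a_{i+1}^{-2}.$$

Hence $b_{n^2}/b_n\to1$ along this sequence. Under the finite-variance assumption of [11] alone, even squaring the sample size may remove only a vanishing fraction of the bias.

## 5. Conclusions and extensions

When the standardized cost differences form a bounded Donsker class, the bias of the Monte Carlo lower bound contracts at nearly the square-root rate, once the sample size and its increment both exceed a fixed threshold. The comparison is with the actual bias of the instance, and the threshold does not depend on the expected costs. Without those hypotheses, the bound still cannot stall twice in succession after it has passed the wait-and-see value.

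Our polynomial bound on $k_0$ has high degree and is not intended for choosing sample sizes in practice. The examples show only that $k_0$ must grow at least like $R^2$ and like $d$ in the worst case, and its true order remains open. It would also be useful to require (A) only for nearly optimal decisions, and to find an analogue of (7) for multi-stage scenario trees.
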